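# The Cost of White Residuals: Sharp Limits to Sample Splitting for ARMA Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Residuals from a fitted time series model do not usually behave like the noise they estimate. Davis and Fernandes showed that a suitable sample split restores the iid limit law of the residual autocorrelation function (ACF). If all residuals are examined, the split doubles the variance of the estimator. We determine how much of this loss is unavoidable.

Consider a causal, invertible ARMA model whose iid noise has finite variance and finite Fisher information. Let $e$ be the efficiency of the Gaussian pseudo maximum likelihood estimator, and let $\lambda$ be the fraction of residuals examined. Among estimators with a root-$n$ limit law whose residual ACF has the iid limit at all lags, the best efficiency is $(1+\sqrt{1-\lambda e})/2$. The bound holds for every nonnegative convex loss at almost every parameter value. It is attained by an estimator that does not use the noise law. Splitting the pseudo likelihood is therefore optimal only when the noise is Gaussian and $\lambda=1$.

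For the characteristic function process behind the auto-distance correlation function (ADCF), the sharp efficiency under information-weighted quadratic loss is $(1+\sqrt{1-\lambda})/2$. Both constants are instances of a half-angle formula for locally asymptotically normal models.

## 1 Introduction

A time series model is usually checked by asking whether its residuals resemble iid noise. Estimation interferes with this comparison, both for the ACF (Box and Pierce, 1970) and for the ADCF (Wan and Davis, 2022). One remedy is to change the statistic or its reference distribution (Ljung and Box, 1978; Delgado and Velasco, 2011). Another is to choose the estimator so that no change is needed.

Davis and Fernandes (2025) take the second route, extending the half-sample device of Durbin (1973). They fit the model to the first $f_n$ observations and examine the last $l_n$ residuals. Suppose $l_n/n\to\lambda\in(0,1]$. For an ARMA model fitted by Gaussian pseudo likelihood, they obtain the iid limit of the ACF when $f_n/n\to1-\lambda/2$. The covariance matrix $\Gamma^{-1}$ of the full-sample estimator is then inflated by the factor $2/(2-\lambda)$.

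The method has since been extended to Wasserstein autoregressions (Dai et al., 2025), generalized spectral tests (Tao et al., 2026) and generalized covariance tests (Jasiak and Manafi Neyazi, 2026). These papers give sufficient conditions for an iid limit. We know of no result that says how accurate an estimator with this property can be.

Our main result answers this question for ARMA models with finite noise variance $\sigma^2$ and finite Fisher information for location $\mathcal I$. Put $e=1/(\sigma^2\mathcal I)$. The factor $2/(2-\lambda)$ can be replaced by

$$
v=\frac{2e}{1+\sqrt{1-\lambda e}},\tag{1.1}
$$

and, outside a null set of parameters, by nothing smaller. The lower bound covers all estimators with a root-$n$ limit law. They may be irregular or randomized, and they may use the noise law. Table 1 gives some values. When $\lambda=1$ and $e<3/4$, the optimal estimator even beats pseudo likelihood on the full sample.

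| Noise | $e$ | Split, $\lambda=1$ | Optimum, $\lambda=1$ | Split, $\lambda=1/2$ | Optimum, $\lambda=1/2$ |
|---|---|---|---|---|---|
| Gaussian | 1 | 2 | 2 | 1.333 | 1.172 |
| Logistic | $9/\pi^2$ | 2 | 1.406 | 1.333 | 1.050 |
| Student $t_5$ | 4/5 | 2 | 1.106 | 1.333 | 0.902 |
| Laplace | 1/2 | 2 | 0.586 | 1.333 | 0.536 |

*Table 1. Asymptotic covariance, as a multiple of $\Gamma^{-1}$, of estimators whose residual ACF has the iid limit.*

These bounds apply when the fit that is reported is also the fit that is checked. They place no restriction on tests that modify the statistic.

We use several ideas from elsewhere. The starting point is the convolution theorem of Hájek (1970), in Le Cam's almost everywhere form (van der Vaart, 1998, Chapter 8), with Bickel's proof by characteristic functions (see Bickel et al., 1993). In denoising, forcing an estimate to have the law of the signal costs a squared Wasserstein distance and at most doubles the risk (Blau and Michaeli, 2018; Freirich et al., 2021; García Trillos and Sen, 2023; Jaffe et al., 2025). Our constraint is on the residuals, but it leads to a similar coupling problem. The whitening step in our constructions is related to the regression residuals of Theil (1965).

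Section 2 treats the ACF. It begins with an autoregression, gives a bound for general models, and then proves and attains (1.1). Section 3 treats the ADCF, and Section 4 compares local powers. Proofs are in the Appendix.

## 2 Lower Bounds for the ACF of Residuals

### 2.1 Autoregressive model

We first explain (1.1) informally for $X_j=\beta X_{j-1}+Z_j$ with $l_n=n$. Let $\tilde\beta$ be the least squares estimator, $\bar\beta$ an efficient estimator and $\hat\beta$ any root-$n$ consistent estimator. Measure all three in units of $\{(1-\beta^2)/n\}^{1/2}$.

Replacing $\tilde\beta$ by $\hat\beta$ changes the residual autocorrelation at lag $k$ by $-\beta^{k-1}(\hat\beta-\tilde\beta)$, to first order. The least squares residual ACF has no component along $(1,\beta,\beta^2,\dots)$, whereas the ACF of the noise has a standard normal component. Hence $\hat\beta$ must lie at $L^2$ distance one from $\tilde\beta$.

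The efficient estimator has variance $e$ and lies at distance $\sqrt{1-e}$ from $\tilde\beta$. So $\hat\beta$ lies at distance at least $1-\sqrt{1-e}$ from $\bar\beta$, and its mean squared error is at least

$$
e+(1-\sqrt{1-e})^2=\frac{2e}{1+\sqrt{1-e}}.
$$

Equality holds for $\hat\beta=\tilde\beta+(\bar\beta-\tilde\beta)/\sqrt{1-e}$. Thus one should move from least squares toward the efficient estimator and overshoot it. When $e=1$ there is no preferred direction, and sample splitting supplies one.

### 2.2 General framework

Let the data have law $P_{n,\beta}$, where $\beta$ ranges over an open set $\Theta\subset\mathbb R^d$. The data may include auxiliary randomness. Let $r_n(\gamma)\in\mathbb R^h$ be a vector of diagnostics computed from the residuals at the parameter value $\gamma$. Densities and statistics are assumed jointly measurable in the data and the parameter.

**Assumption 1.** There are statistics $S_n(\beta)$ and a continuous positive definite matrix $J=J(\beta)$ such that, for all $\beta\in\Theta$ and $u\in\mathbb R^d$, under $P_{n,\beta}$,

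$$
\log\frac{dP_{n,\beta+u/\sqrt n}}{dP_{n,\beta}}=u^\top S_n(\beta)-\tfrac12u^\top Ju+o_P(1).
$$

**Assumption 2.** There is a continuous $h\times d$ matrix $M=M(\beta)$ such that, under each $P_{n,\beta}$ and uniformly for bounded $u$,

$$
r_n(\beta+u/\sqrt n)=r_n(\beta)-Mu+o_P(1),\qquad
\begin{pmatrix}S_n(\beta)\\ r_n(\beta)\end{pmatrix}\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}J&M^\top\\ M&I_h\end{pmatrix}\right).
$$

Call an estimator $\hat\beta_n$ *calibrated* if $r_n(\hat\beta_n)\xrightarrow{d}\mathcal N(0,I_h)$ under every $\beta$. Write $Q_n=\sqrt n(\hat\beta_n-\beta)$.

The eigenvalues of $J^{-1}M^\top M$ are the squared canonical correlations between the score and the diagnostics. Write them as $\sin^2\vartheta_1,\dots,\sin^2\vartheta_d$ with $\vartheta_i\in[0,\pi/2]$, and put

$$
\mathcal B(\beta)=\sum_{i=1}^d\frac1{\cos^2(\vartheta_i/2)}.
$$

This lies between $d$, the risk of an efficient estimator under the loss $Q_n^\top JQ_n$, and $2d$.

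**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every calibrated estimator and every probability density $\pi$ on $\Theta$,*

$$
\sup_{a>0}\ \liminf_{n\to\infty}\int E_\beta\min\{a,Q_n^\top JQ_n\}\,\pi(\beta)\,d\beta\ \ge\ \int\mathcal B(\beta)\pi(\beta)\,d\beta .
$$

*(ii) Suppose some estimator satisfies $\sqrt n(\bar\beta_n-\beta)=J^{-1}S_n(\beta)+o_P(1)$ under every $\beta$. For each $\varepsilon\in(0,1)$ there is a randomized calibrated estimator whose limit $Q$ satisfies $E[Q^\top JQ]\le\mathcal B(\beta)+d\sqrt\varepsilon$ for every $\beta$. If all $\vartheta_i<\pi/2$ throughout $\Theta$, one may take $\varepsilon=0$ and omit the randomization.*

**Remark 1.** The factor two is needed only if every canonical correlation equals one. If $M$ has a null vector, then $\mathcal B\le2d-1$. This is the situation for the ACF of squared GARCH residuals, which is unchanged when the volatility is rescaled. We verify the assumptions only for ARMA models.

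### 2.3 ARMA model

Let $X_1,\dots,X_n$ be observations from the stationary process

$$
X_j=\sum_{i=1}^p\phi_iX_{j-i}+Z_j+\sum_{i=1}^q\theta_iZ_{j-i},
$$

where the $Z_j$ are iid with law $F$, mean zero and variance $\sigma^2\in(0,\infty)$. The parameter is $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)^\top$, of dimension $d=p+q$. Let $\Theta$ be any open set on which $\phi(z)=1-\sum\phi_iz^i$ and $\theta(z)=1+\sum\theta_iz^i$ have exact degrees $p$ and $q$, no common zeros, and no zeros in $|z|\le1$. Define $m_k\in\mathbb R^d$, $D_j$ and the positive definite matrix $\Gamma$ by

$$
\sum_{k\ge1}m_kz^k=\Big(\frac z{\phi(z)},\dots,\frac{z^p}{\phi(z)},\frac z{\theta(z)},\dots,\frac{z^q}{\theta(z)}\Big)^\top,\qquad D_j=\sum_{k\ge1}m_kZ_{j-k},\qquad \Gamma=\sum_{k\ge1}m_km_k^\top .
$$

The Gaussian pseudo maximum likelihood estimator $\tilde\beta_n$ satisfies

$$
\sqrt n(\tilde\beta_n-\beta)=\sigma^{-2}\Gamma^{-1}n^{-1/2}\sum_{j=1}^nD_jZ_j+o_P(1);\tag{2.1}
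$$

see Brockwell and Davis (1991, Sections 8.11 and 10.8).

If $F$ has an absolutely continuous density $f$, let $\psi=-f'/f$ and $\mathcal I=E\psi(Z_0)^2$. Otherwise let $\mathcal I=\infty$. When $\mathcal I<\infty$ we have $E[Z_0\psi(Z_0)]=1$. By Cauchy–Schwarz, $e=1/(\sigma^2\mathcal I)$ lies in $[0,1]$, and $e=1$ exactly when $F$ is Gaussian.

Let $\hat Z_j(\gamma)$ be the residuals at $\gamma$, computed with zero initial values. For an estimator $\hat\beta_n$, put $\hat Z_j=\hat Z_j(\hat\beta_n)$ and

$$
\hat\rho(k)=\sum_{j=n-l_n+1}^{n-k}\hat Z_j\hat Z_{j+k}\Big/\sum_{j=n-l_n+1}^n\hat Z_j^2,\qquad l_n/n\to\lambda\in(0,1].
$$

The property achieved by sample splitting is

$$
\sqrt{l_n}\,(\hat\rho(1),\dots,\hat\rho(h))^\top\xrightarrow{d}\mathcal N(0,I_h)\quad\text{for all }h\ge1\text{ and }\beta\in\Theta.\tag{2.2}
$$

When $\mathcal I<\infty$, Section A.3 verifies Assumptions 1 and 2 with $J=\Gamma/e$ and $M=\sqrt\lambda\,(m_1,\dots,m_h)^\top$. As $h\to\infty$, every $\cos\vartheta_i$ therefore tends to

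$$
c=\sqrt{1-\lambda e}.
$$

Because the limiting angles coincide, the bound extends to convex losses.

**Theorem 2.** *In the ARMA model let $\mathcal I<\infty$, and let $\hat\beta_n$ be any estimator with $Q_n\xrightarrow{d}Q_\beta$ under each $\beta\in\Theta$.*

*(i) If (2.2) holds, then for Lebesgue almost every $\beta$,*

$$
\Gamma^{1/2}Q_\beta\overset d=\sqrt e\,N_0+\lambda^{-1/2}(cN_1-N_2),\tag{2.3}
$$

*where each $N_i$ is $\mathcal N(0,I_d)$ and $N_0$ is independent of $(N_1,N_2)$. For these $\beta$ and every convex $L:\mathbb R^d\to[0,\infty)$,*

$$
E\,L(Q_\beta)\ \ge\ E\,L(\sqrt v\,\Gamma^{-1/2}N_0),
$$

*with $v$ given by (1.1).*

*(ii) Suppose only that $l_n\sum_{k\le h}\hat\rho(k)^2\xrightarrow{d}\chi^2_h$ for all $h$ and $\beta$, or only that $\sqrt{l_n}\hat\rho(k)\xrightarrow{d}\mathcal N(0,1)$ for all $k$ and $\beta$. Then $E[Q_\beta^\top\Gamma Q_\beta]\ge dv$ for almost every $\beta$.*

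For Gaussian noise and $\lambda=1$, (2.3) says that every such estimator satisfying (2.2) has the half-sample limit $\mathcal N(0,2\Gamma^{-1})$ almost everywhere. Part (ii) shows that, for the loss $Q^\top\Gamma Q$, nothing is saved by calibrating only the portmanteau statistics.

**Remark 2.** The null set cannot be removed. Replacing the split estimator by a fixed $\beta_0$ whenever it lies within $n^{-1/4}$ of $\beta_0$ preserves (2.2) and gives $Q_{\beta_0}=0$.

**Remark 3.** Calibrating finitely many lags can be cheaper. For the AR(1) model and lags $1,\dots,h$, Theorem 1 applies with $\sin^2\vartheta=\lambda e(1-\beta^{2h})$. With Gaussian noise and $\lambda=1$, the optimal efficiency is $(1+|\beta|^h)/2$.

### 2.4 Attaining the bound

We first need an efficient estimator and an estimate of $e$ that do not use $F$. Adaptive estimators for ARMA models are due to Kreiss (1987) and Drost et al. (1997). We give a series version, in the manner of Beran (1976) and Newey (1988), that needs only a finite variance.

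Let $H_1,H_2,\dots$ be the Hermite functions, rescaled so that $|H_i|,|H_i'|,|H_i''|\le1$. Put $K=\lceil\log n\rceil$ and

$$
\mathcal G_n=\Big\{\sum_{i\le K}a_iH_i:\ |a_i|\le K\Big\}.
$$

Let $\hat Eg$ and $\hat Vg$ be the empirical mean and variance of $g(\hat Z_j(\tilde\beta_n))$ over $1\le j\le n$, and let $\hat\sigma^2=n^{-1}\sum_j\hat Z_j(\tilde\beta_n)^2$. Choose $\hat\chi\in\mathcal G_n$ to minimize

$$
\hat{\mathcal C}(\chi)=\hat V\chi+K(\hat E\chi'-1)^2 .
$$

Write $\hat D_j(\gamma)=-\partial\hat Z_j(\gamma)/\partial\gamma$. Let $A_j(\gamma)=\tau\tanh(\hat D_j(\gamma)/\tau)$, applied coordinatewise with $\tau=n^{1/4}$. With all terms evaluated at $\tilde\beta_n$, set

$$
\bar\beta_n=\tilde\beta_n+\Big(\sum_{j=1}^n\hat D_j\hat D_j^\top\Big)^{-1}\sum_{j=1}^nA_j\{\hat\chi(\hat Z_j)-\hat E\hat\chi\},\qquad \hat e=\hat V\hat\chi/\hat\sigma^2 .
$$

**Lemma 1.** *Let $\chi_F=\psi/\mathcal I$ if $\mathcal I<\infty$, and $\chi_F=0$ otherwise. Then $\hat e\xrightarrow{P}e$ and*

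$$
\sqrt n(\bar\beta_n-\beta)=\sigma^{-2}\Gamma^{-1}n^{-1/2}\sum_{j=1}^nD_j\chi_F(Z_j)+o_P(1).
$$

Let $\tilde\beta^{\rm last}$ be the pseudo maximum likelihood estimator based on the last $l_n$ observations. Following Section 2.1, define

$$
\hat\beta_n^*=\tilde\beta^{\rm last}+\frac{\bar\beta_n-\tilde\beta^{\rm last}}{\sqrt{1-\lambda\hat e}} .\tag{2.4}
$$

This formula degenerates when $\lambda=e=1$. To detect that case, let $\hat\varphi$ be the empirical characteristic function of the $\hat Z_j(\tilde\beta_n)$ and put

$$
\hat s=\int|\hat\varphi(t)-\exp(-\hat\sigma^2t^2/2)|\exp(-t^2)\,dt .
$$

We set $\hat\beta^*_n=\tilde\beta_{\lfloor n/2\rfloor}$ instead if $\lambda\hat e\ge1$, or if $\lambda=1$ and $\hat s\le n^{-1/4}$.

**Theorem 3.** *In the ARMA model, for every noise law with mean zero and finite positive variance, $\hat\beta_n^*$ satisfies (2.2) and*

$$
\sqrt n(\hat\beta^*_n-\beta)\xrightarrow{d}\mathcal N(0,v\Gamma^{-1})\qquad\text{for every }\beta\in\Theta .
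$$

When $\mathcal I=\infty$ we have $v=0$, so the error is $o_P(n^{-1/2})$. Since $v$ is strictly increasing in $e$, and $\sqrt{1-\lambda}>1-\lambda$ for $0<\lambda<1$, we obtain the following.

**Corollary 1.** *We have $v\le2/(2-\lambda)$. The split pseudo maximum likelihood estimator with $f_n/n\to1-\lambda/2$ attains the bound if and only if the noise is Gaussian and $\lambda=1$.*

## 3 Lower Bounds for the ADCF

The gain from non-Gaussian noise arises because the ACF sees only part of the score. The ADCF responds to all pairwise dependence, and the ARMA score is a sum of pairwise terms. Calibration should therefore cost more.

Let $\varphi$ be the characteristic function of $F$. Let $C_k(s,t)$ be the empirical covariance, without conjugation, of $\exp(is\hat Z_j)$ and $\exp(it\hat Z_{j+k})$ over $n-l_n<j\le n-k$. By a *weight* we mean a finite measure $\mu$ on $\mathbb R^2$ with finite second moments. The auto-distance covariance, which is the numerator of the ADCF, is $\|C_k\|_\mu^2=\int|C_k|^2d\mu$.

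For the true noise, $\sqrt{l_n}C_k$ converges to the centered Gaussian process $G_k$ with the covariances of

$$
g_{s,t}(Z_0,Z_k)=\{\exp(isZ_0)-\varphi(s)\}\{\exp(itZ_k)-\varphi(t)\}.
$$

We consider two forms of the iid limit, each required for all $k\ge1$ and $\beta\in\Theta$:

$$
\sqrt{l_n}\,C_k\to G_k\quad\text{in finite-dimensional distributions},\tag{3.1}
$$

$$
l_n\|C_k\|_\mu^2\xrightarrow{d}\|G_k\|_\mu^2\quad\text{for every weight }\mu .\tag{3.2}
$$

Corollary 3 of Davis and Fernandes (2025) and its proof give both for Gaussian noise and the half-sample estimator.

Let $\bar\beta^{\rm last}$ be the estimator of Lemma 1 based on the last $l_n$ observations, and put

$$
\hat\beta^{\circ}_n=\begin{cases}\bar\beta^{\rm last}+(\bar\beta_n-\bar\beta^{\rm last})/\sqrt{1-\lambda},&\lambda<1,\\ \bar\beta_{\lfloor n/2\rfloor},&\lambda=1,\end{cases}\qquad v^\circ=\frac{2e}{1+\sqrt{1-\lambda}} .
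$$

**Theorem 4.** *In the ARMA model let $\mathcal I<\infty$.*

*(i) Let $\hat\beta_n$ be any estimator with $Q_n\xrightarrow{d}Q_\beta$ under each $\beta\in\Theta$. If (3.1) holds, then $E[Q_\beta^\top\Gamma Q_\beta]\ge dv^\circ$ for almost every $\beta$.*

*(ii) If $F$ is symmetric and $\varphi\varphi'\ne0$ on a dense subset of $\mathbb R$, then (i) remains true with (3.2) in place of (3.1).*

*(iii) The estimator $\hat\beta_n^\circ$ satisfies (3.1) and (3.2), and $\sqrt n(\hat\beta^\circ_n-\beta)\xrightarrow{d}\mathcal N(0,v^\circ\Gamma^{-1})$ for every $\beta\in\Theta$.*

Part (ii) covers Gaussian, Laplace, logistic and finite-variance Student noise. With Laplace noise and $\lambda=1$, the best efficiency is $\cos^2(\pi/8)\approx0.854$ for the ACF, but exactly $1/2$ for the ADCF. We have not determined the optimal constant when (3.2) is required for one fixed weight only.

## 4 A Local Power Calculation

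The greater accuracy of $\hat\beta_n^*$ costs no power against local autocorrelation. Let $\mathcal I<\infty$, let $(\delta_k)$ be square summable, and put

$$
U_n=n^{-1/2}\sum_{j=1}^n\psi(Z_j)\sum_{k\ge1}\delta_kZ_{j-k}.
$$

Consider alternatives whose log likelihood ratio under the null is $U_n-\frac12\operatorname{var}U_n+o_P(1)$. This is the form that corresponds to noise autocorrelations $\delta_k/\sqrt n$.

We have $E[Z_0\psi(Z_0)]=E[\chi_F(Z_0)\psi(Z_0)]=1$. Hence, after centering and scaling by $\sqrt n$, each of $\tilde\beta_{f_n}$, $\tilde\beta^{\rm last}$ and $\bar\beta_n$ has limiting covariance $\Gamma^{-1}\sum_im_i\delta_i$ with $U_n$. The same holds for their affine combinations.

By Le Cam's third lemma, under these alternatives the $\sqrt{l_n}\hat\rho(k)$ are asymptotically independent and normal, with variance one and means

$$
\sqrt\lambda\Big(\delta_k-m_k^\top\Gamma^{-1}\sum_{i\ge1}m_i\delta_i\Big).
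$$

This holds both for $\hat\beta_n^*$ and for the split estimator with $f_n/n\to1-\lambda/2$. Their portmanteau tests therefore have the same limiting power against these alternatives.

## Appendix A: Proofs

We write $\lesssim$ for inequality up to a constant that does not depend on $n$ or $j$, and $\beta_u=\beta+u/\sqrt n$.

### A.1 A joint convolution lemma

In this lemma, Assumption 2 may hold with any covariance matrix $\Omega$ in place of $I_h$. We also allow countably many diagnostics, provided the assumption holds for each finite subfamily. Convergence is then in the product topology.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Draw $\beta$ from a density $\pi$, and then draw the data from $P_{n,\beta}$. If $Q_n$ is tight along a subsequence, then along a further subsequence $(\beta,Q_n,r_n(\beta),r_n(\hat\beta_n))\xrightarrow{d}(\beta,Q,r,R)$, where*

$$
Q=\Delta+Y,\qquad R=r-MQ=\eta-MY.
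$$

*Conditionally on $\beta$, the vector $\Delta\sim\mathcal N(0,J^{-1})$ is independent of $(Y,\eta)$, and $\eta\sim\mathcal N(0,\Omega-MJ^{-1}M^\top)$.*

*Proof.* Pass to a subsequence along which $(\beta,Q_n,S_n(\beta),r_n(\beta))\xrightarrow{d}(\beta,Q,S,r)$. By dominated convergence, any limit law that holds under each fixed $\beta$ is the corresponding conditional law in this limit. In particular, $(S,r)$ is conditionally Gaussian, and Assumption 2 gives $R=r-MQ$. Put $\Delta=J^{-1}S$, $Y=Q-\Delta$ and $\eta=r-M\Delta$. Only the independence remains to be shown.

Fix $u$. Let $\Lambda_n$ be the likelihood ratio in Assumption 1, set to zero if $\beta_u\notin\Theta$. It has mean at most one and converges jointly with the other variables to $\Lambda=\exp(u^\top S-u^\top Ju/2)$, which has mean one. Hence $\Lambda_n$ is uniformly integrable, and the $\pi$-averaged mass of the singular part of $P_{n,\beta_u}$ tends to zero.

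Let $\Phi$ be a bounded Lipschitz function of finitely many coordinates that vanishes for $\beta$ outside a compact subset of $\Theta$. Substitute $\beta_u$ for $\beta$ in $\int E_\beta\Phi(\beta,Q_n,r_n(\beta))\pi(\beta)\,d\beta$. Continuity of translation in $L^1$ and Assumption 2 give

$$
E\,\Phi(\beta,Q_n,r_n(\beta))=E[\Lambda_n\Phi(\beta,Q_n-u,r_n(\beta)-Mu)]+o(1).
$$

Therefore $E\,\Phi(\beta,Q,r)=E[\Lambda\Phi(\beta,Q-u,r-Mu)]$.

Take $a\in\mathbb R^d$ and a finitely supported $b$. Write $w=a+M^\top b$ and $\Upsilon(a,b)=E[\exp(ia^\top Q+ib^\top r)\mid\beta]$. For $\pi$-almost every $\beta$,

$$
E[\exp(ia^\top Q+ib^\top r+u^\top S)\mid\beta]=\exp(\tfrac12u^\top Ju+iu^\top w)\,\Upsilon(a,b).
$$

This holds first for all rational $a,b,u$, and then for all real values by continuity. Both sides are entire in $u$, since $S$ is conditionally Gaussian. Setting $u=iJ^{-1}(x-w)$ gives

$$
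E[\exp(ia^\top Y+ib^\top\eta+ix^\top\Delta)\mid\beta]=\exp(-\tfrac12x^\top J^{-1}x)\exp(\tfrac12w^\top J^{-1}w)\,\Upsilon(a,b).
$$

The right side is a function of $x$ times a function of $(a,b)$, which proves independence. ∎

### A.2 Proof of Theorem 1

Write $s_i=\sin\vartheta_i$ and $c_i=\cos\vartheta_i$. Take a singular value decomposition $MJ^{-1/2}=\sum_{s_i>0}s_ia_ib_i^\top$, and complete the $b_i$ to an orthonormal basis of $\mathbb R^d$.

(i) Let $\mathcal R$ be the left side, which we may assume finite. Choose $n_k\uparrow\infty$ so that, under the joint law of Lemma 2,

$$
E\min\{k,Q_{n_k}^\top JQ_{n_k}\}\le\mathcal R+1/k .
$$

Then $Q_{n_k}$ is tight, and the limit in Lemma 2 satisfies $E[Q^\top JQ]\le\mathcal R$.

Now condition on $\beta$, so that $R\sim\mathcal N(0,I_h)$. Put $Y_i=b_i^\top J^{1/2}Y$. If $s_i>0$, then

$$
s_iY_i=a_i^\top\eta-a_i^\top R.\tag{A.1}
$$

The two terms on the right have $L^2$ norms $c_i$ and $1$. The triangle inequality gives $EY_i^2\ge(1-c_i)^2/s_i^2=\tan^2(\vartheta_i/2)$. The bound $EY_i^2\ge\tan^2(\vartheta_i/2)$ is trivial if $s_i=0$. By independence,

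$$
E[Q^\top JQ\mid\beta]=d+\sum_iE[Y_i^2\mid\beta]\ge\mathcal B(\beta).
$$

Integrating over $\beta$ proves (i).

(ii) Let $\zeta\sim\mathcal N(0,I_d)$ be independent of the data, and let $B=I_h-(1-\varepsilon)MJ^{-1}M^\top$. This matrix is positive definite if $\varepsilon>0$ or if all $s_i<1$. With the matrices evaluated at $\bar\beta_n$, set

$$
\beta_n'=\bar\beta_n+\sqrt{\varepsilon/n}\,J^{-1/2}\zeta,\qquad
\hat\beta_n=\beta_n'-\frac{1-\varepsilon}{\sqrt n}J^{-1}M^\top(B+B^{1/2})^{-1}r_n(\beta_n').
$$

Then $r_n(\beta'_n)$ converges to $\eta'=\eta-\sqrt\varepsilon MJ^{-1/2}\zeta\sim\mathcal N(0,B)$. Hence $r_n(\hat\beta_n)$ converges to

$$
R=\eta'+(I_h-B)(B+B^{1/2})^{-1}\eta'=B^{-1/2}\eta'\sim\mathcal N(0,I_h).
$$

Also $Q=\Delta+Y$, where $Y$ is linear in $(\eta,\zeta)$ and so independent of $\Delta$. If $s_i=0$, then $EY_i^2=\varepsilon$. If $s_i>0$, put $w_i=(c_i^2+\varepsilon s_i^2)^{1/2}$, so that $w_i\ge\max(c_i,\sqrt\varepsilon)$. By (A.1),

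$$
EY_i^2=\frac{1+c_i^2-2c_i^2/w_i}{s_i^2}=\tan^2\frac{\vartheta_i}2+\frac{2c_i\varepsilon}{w_i(w_i+c_i)}\le\tan^2\frac{\vartheta_i}2+\sqrt\varepsilon .
$$

Summing over $i$ proves (ii). ∎

### A.3 Proof of Assumptions 1 and 2 for ARMA models

*Residuals.* We have $\hat Z_j(\gamma)=X_j+\sum_{k=1}^{j-1}\pi_k(\gamma)X_{j-k}$, where the $\pi_k$ are the coefficients of $\phi/\theta$. By Cauchy's estimates, $\pi_k$ and its derivatives up to order three are $O(\varrho^k)$ on a ball around $\beta$, for some $\varrho<1$.

Let $\Xi_j=1+\sum_{k\ge1}\varrho^k|X_{j-k}|$. This sequence is stationary and square integrable, and it is predictable for $\mathcal F_j=\sigma(Z_i:i\le j)$. On the ball,

$$
|\partial^\alpha\hat Z_j(\gamma)|\lesssim\Xi_j\quad(1\le|\alpha|\le3),\qquad |\hat Z_j(\beta)-Z_j|+|\hat D_j(\beta)-D_j|\lesssim\varrho^j\Xi_1 .\tag{A.2}
$$

Hence $|\hat Z_j(\beta_u)-Z_j+u^\top D_j/\sqrt n|\lesssim\varrho^j\Xi_1+\Xi_j/n$, uniformly for bounded $u$.

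Let $g:\mathbb R^2\to\mathbb C$ have bounded second derivatives, and let $g_1,g_2$ be its first partial derivatives at $(Z_0,Z_k)$. Taylor's theorem and the ergodic theorem give, uniformly for bounded $u$,

$$
l_n^{-1/2}\sum_{j=n-l_n+1}^{n-k}\{g(\hat Z_j(\beta_u),\hat Z_{j+k}(\beta_u))-g(Z_j,Z_{j+k})\}=-\sqrt\lambda\,u^\top E[g_1D_0+g_2D_k]+o_P(1).\tag{A.3}
$$

Here the Taylor remainders have expectation $O(n^{-1/2})$ by Cauchy–Schwarz.

Apply (A.3) to $xy$ and $x^2$. This gives the expansion in Assumption 2 for $\sqrt{l_n}\hat\rho(k)$, with row $\sqrt\lambda\,m_k^\top$. Next apply it to $g_{s,t}$ and to its two factors. This gives the expansion for $\sqrt{l_n}C_k(s,t)$, with row $\sqrt\lambda\,\nu(s,t)m_k^\top$, where

$$
\nu(s,t)=E[Z_0\exp(isZ_0)]\,it\varphi(t)=t\varphi(t)\varphi'(s).
$$

At $u=0$ the two statistics equal $\sigma^{-2}l_n^{-1/2}\sum Z_jZ_{j+k}$ and $l_n^{-1/2}\sum g_{s,t}(Z_j,Z_{j+k})$, up to $o_P(1)$. So far only a finite variance has been used.

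Now let $\mathcal I<\infty$ and $S_n=n^{-1/2}\sum_{j\le n}\hat D_j(\beta)\psi(Z_j)$. The martingale central limit theorem gives joint asymptotic normality, with $J=\sigma^2\mathcal I\Gamma=\Gamma/e$. We have $E[Z_0\psi(Z_0)]=1$ and $E[\exp(itZ_0)\psi(Z_0)]=it\varphi(t)$. Hence the limiting covariances of the diagnostics with $S_n$ equal the rows found above. This proves Assumption 2.

*Likelihood.* The expansion in Assumption 1 is classical (Kreiss, 1987). We include the argument to avoid conditions on initial values.

Add $\xi=(X_0,\dots,X_{1-p},Z_0,\dots,Z_{1-q})$ to the data. This only enlarges the class of estimators. The vector $\xi$ is linear in $Z_0,Z_{-1},\dots$, and its coefficient vectors span $\mathbb R^d$. Otherwise $a\theta+b\phi=0$ for some polynomials $(a,b)\neq(0,0)$ of degrees below $p$ and $q$, which the conditions on $\Theta$ exclude.

Thus, under $\gamma$ near $\beta$, we can write $\xi=A(\gamma)\zeta+\omega(\gamma)$. Here $\zeta$ consists of $d$ of the $Z_i$, the matrix $A$ is continuous and invertible, and $\omega$ is $L^2$-continuous and independent of $\zeta$. Since $\zeta$ has a density, the density $p_\gamma$ of $\xi$ is $L^1$-continuous in $\gamma$. Hence $p_{\beta_u}(\xi)/p_\beta(\xi)\xrightarrow{P}1$.

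The remaining factor in the likelihood ratio is $\prod_jf(Z_j-\delta_{nj})/f(Z_j)$, where $Z_j-\delta_{nj}$ is the residual at $\beta_u$ started from $\xi$. The $\delta_{nj}$ are predictable, and

$$
|\delta_{nj}-u^\top\hat D_j(\beta)/\sqrt n|\lesssim\Xi_j/n+\varrho^j|\xi|/\sqrt n .
$$

So $\max_j|\delta_{nj}|\xrightarrow{P}0$ and $\mathcal I\sum_j\delta_{nj}^2\xrightarrow{P}u^\top Ju$.

A location family with finite Fisher information is differentiable in quadratic mean (Lehmann and Romano, 2005, Section 12.2). For $W_j=2[\{f(Z_j-\delta_{nj})/f(Z_j)\}^{1/2}-1]$, this gives

$$
E[W_j\mid\mathcal F_{j-1}]=-\tfrac14\mathcal I\delta_{nj}^2+o(\delta_{nj}^2),\qquad E[\{W_j-\delta_{nj}\psi(Z_j)\}^2\mid\mathcal F_{j-1}]=o(\delta_{nj}^2).
$$

By Lenglart's inequality, $\sum W_j=u^\top S_n-u^\top Ju/4+o_P(1)$, $\sum W_j^2\xrightarrow{P}u^\top Ju$ and $\max|W_j|\xrightarrow{P}0$. Expanding $2\sum\log(1+W_j/2)$ proves Assumption 1. ∎

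### A.4 Proof of Theorem 2

Apply Lemma 2 to all lags, with $\pi>0$ on $\Theta$, and condition on $\beta$. For almost every $\beta$, the conditional law of $Q$ is that of $Q_\beta$.

(i) The $R_k$ are iid standard normal, and $M^\top M=\lambda\Gamma$. The series $M^\top R$ and $M^\top\eta$ converge almost surely and in $L^2$, because $m_k$ decays geometrically. They are Gaussian, with covariance matrices $\lambda\Gamma$ and $\lambda\Gamma-\lambda^2\Gamma J^{-1}\Gamma=c^2\lambda\Gamma$. Write

$$
M^\top R=(\lambda\Gamma)^{1/2}N_2,\qquad M^\top\eta=c(\lambda\Gamma)^{1/2}N_1,
$$

taking $N_1=N_2$ if $c=0$. Multiplying $R=\eta-MY$ by $M^\top$ gives $(\lambda\Gamma)^{1/2}Y=cN_1-N_2$. Together with $\Gamma^{1/2}\Delta=\sqrt eN_0$, this proves (2.3).

By monotone approximation we may take $L$ Lipschitz. The function

$$
g(x)=E\,L\big(\Gamma^{-1/2}(\sqrt eN_0+\lambda^{-1/2}x)\big)
$$

is convex and Lipschitz, and $E\,L(Q)=E\,g(cN_1-N_2)$. Apply $g$ to the convex combination

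$$
-(1-c)N_2=(1-c)(cN_1-N_2)+c\{-(1-c)N_1\}
$$

and take expectations. Since $N_1\overset d=N_2$ and $c<1$, we obtain $E\,g(-(1-c)N_2)\le E\,g(cN_1-N_2)$. The left side is the asserted lower bound, because $e+(1-c)^2/\lambda=2(1-c)/\lambda=v$.

(ii) Either hypothesis gives $\sum_{k\le h}ER_k^2=h$ for all $h$. The claim is then the case $\kappa=\sqrt\lambda$ of the next lemma. ∎

**Lemma 3.** *In the ARMA model with $\mathcal I<\infty$, consider the limit in Lemma 2 conditionally on $\beta$. Suppose that $\Omega$ is the identity, that $M$ has rows $\kappa m_k^\top$ for $k\ge1$ with $\kappa\ne0$, and that $\sum_{k\le h}ER_k^2=h$ for all $h$. Then*

$$
E[Q^\top\Gamma Q]\ge\frac{2de}{1+\sqrt{1-e\kappa^2}} .
$$

*Proof.* Keep the first $h$ coordinates, with $h$ so large that $\Gamma_h=\sum_{k\le h}m_km_k^\top$ is invertible. Let $P$ be the orthogonal projection onto the column space of $M$.

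The vector $(I_h-P)R=(I_h-P)\eta$ has expected squared norm $h-d$. Hence $E|PR|^2=d$. Also $E|P\eta|^2=d-e\kappa^2\operatorname{tr}(\Gamma^{-1}\Gamma_h)$. Since $MY=P\eta-PR$,

$$
\kappa^2E[Y^\top\Gamma Y]\ge E|MY|^2\ge\Big(\sqrt d-\sqrt{d-e\kappa^2\operatorname{tr}(\Gamma^{-1}\Gamma_h)}\Big)^2 .
$$

As $h\to\infty$, the right side tends to $d(1-\sqrt{1-e\kappa^2})^2$. Divide by $\kappa^2$ and add $E[\Delta^\top\Gamma\Delta]=de$. ∎

### A.5 Proof of Lemma 1

Write $Fg=\int g\,dF$ and $\chi^c=\chi-F\chi$, and let $\|\cdot\|$ be the norm of $L^2(F)$. The symbol $\tilde O_P$ hides powers of $\log n$.

*Step 1: the population problem.* Let $\chi_n$ minimize $\mathcal C(\chi)=\|\chi^c\|^2+K(F\chi'-1)^2$ over $\mathcal G_n$.

By Huber (1981, Section 4.4), $\mathcal I$, finite or not, is the supremum of $(F\chi')^2/F\chi^2$ over compactly supported $C^1$ functions with $F\chi^2>0$. Such a function and its derivative can be approximated uniformly by a finite combination of the $H_i$ and its derivative. Each such combination eventually lies in $\mathcal G_n$. Hence $\limsup\mathcal C(\chi_n)\le1/\mathcal I$, and in particular $F\chi_n'\to1$.

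When $\mathcal I<\infty$ we have $F(\chi_n^c\psi)=F\chi_n'$. In all cases, therefore,

$$
\|\chi_n^c-\chi_F\|^2=\|\chi_n^c\|^2-(2F\chi_n'-1)/\mathcal I\longrightarrow0 .
$$

*Step 2: the empirical problem.* By (2.1) and (A.2), $n^{-1}\sum|\hat Z_j(\tilde\beta_n)-Z_j|=O_P(n^{-1/2})$. The functions $H_i$, $H_i'$ and $H_iH_k$ with $i,k\le K$ are uniformly bounded and Lipschitz. Applying Chebyshev's inequality to these $O(K^2)$ functions gives

$$
\sup_{\chi\in\mathcal G_n}\Big\{|\hat E\chi-F\chi|+|\hat E\chi'-F\chi'|+\big|\hat V\chi-\|\chi^c\|^2\big|\Big\}=\tilde O_P(n^{-1/2}).\tag{A.4}
$$

Since $\chi_n$ minimizes a convex quadratic over a convex set,

$$
\|\hat\chi^c-\chi_n^c\|^2\le\mathcal C(\hat\chi)-\mathcal C(\chi_n)\le2\sup_{\mathcal G_n}|\hat{\mathcal C}-\mathcal C|=\tilde O_P(n^{-1/2}).\tag{A.5}
$$

It follows that $F\hat\chi'\xrightarrow{P}1$ and $\hat V\hat\chi\xrightarrow{P}1/\mathcal I$. Thus $\hat e\xrightarrow{P}e$.

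*Step 3: linearization.* Put $\Psi_\chi(\gamma)=n^{-1/2}\sum_jA_j(\gamma)\chi^c(\hat Z_j(\gamma))$.

The inequality $|\tau\tanh(x/\tau)-x|\le x^2/\tau$ and (A.2) give $n^{-1}\sum A_j(\tilde\beta_n)=O_P(n^{-1/4})$. By (A.4), replacing $\hat E\hat\chi$ by $F\hat\chi$ in the definition of $\bar\beta_n$ changes it by $o_P(n^{-1/2})$. It remains to expand $\Psi_{\hat\chi}(\tilde\beta_n)$.

By (A.2), the second derivatives of the $j$th summand are $\lesssim K^2\tau\Xi_j^2$. The remainder in the first-order Taylor expansion about $\beta$ is therefore $\tilde O_P(n^{-1/4})$, uniformly over $\mathcal G_n$. Replacing $\hat Z_j(\beta)$ by $Z_j$ in that expansion costs at most the same order.

In the rest of the proof, $A_j$, its derivative $\dot A_j$, and $\hat D_j$ are evaluated at $\beta$. All three are predictable. Hence

$$
n^{-1}\sum_j\dot A_jH_i^c(Z_j)\qquad\text{and}\qquad n^{-1}\sum_jA_j\hat D_j^\top\{H_i'(Z_j)-FH_i'\}
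$$

have $L^2$ norm $O(\tau n^{-1/2})$, uniformly in $i$. So, uniformly over $\mathcal G_n$,

$$
\Psi_\chi(\tilde\beta_n)=n^{-1/2}\sum_jA_j\chi^c(Z_j)-(F\chi')\Big(n^{-1}\sum_jA_j\hat D_j^\top\Big)\sqrt n(\tilde\beta_n-\beta)+o_P(1).\tag{A.6}
$$

*Step 4: conclusion.* By (A.2) and dominated convergence, $n^{-1}\sum E|A_j-D_j|^2\to0$. Hence the matrix in (A.6) converges in probability to $\sigma^2\Gamma$. By (A.2), so does $n^{-1}\sum\hat D_j(\tilde\beta_n)\hat D_j(\tilde\beta_n)^\top$.

Expand $\hat\chi^c-\chi_n^c$ in a nonrandom orthonormal basis of the span of $H_1^c,\dots,H_K^c$ in $L^2(F)$. Cauchy–Schwarz and (A.5) give

$$
\Big|n^{-1/2}\sum_jA_j(\hat\chi^c-\chi_n^c)(Z_j)\Big|\le\|\hat\chi^c-\chi_n^c\|\,O_P(\sqrt K)=o_P(1).
$$

Finally, $n^{-1/2}\sum\{A_j\chi_n^c(Z_j)-D_j\chi_F(Z_j)\}$ is a martingale sum whose variance tends to zero by Step 1. Insert these facts into (A.6) with $\chi=\hat\chi$, and substitute into the definition of $\bar\beta_n$. The terms in $\tilde\beta_n-\beta$ cancel, and the stated expansion remains. ∎

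### A.6 Proof of Theorem 3

If $(r,Q)$ is centered Gaussian, expanding the covariance matrix of $r-MQ$ shows that

$$
\operatorname{cov}(r,Q)=\tfrac12M\operatorname{var}(Q)\quad\Longrightarrow\quad r-MQ\overset d=r .\tag{A.7}
$$

This is the cancellation that Davis and Fernandes use.

If $F$ is not Gaussian, $\hat s$ converges in probability to a positive constant. If $F$ is Gaussian, (A.2) and Chebyshev's inequality give $\hat s=O_P(n^{-1/2})$.

Suppose first that $\lambda=e=1$. Then $\hat\beta_n^*=\tilde\beta_{\lfloor n/2\rfloor}$ with probability tending to one. By (2.1), $\operatorname{var}Q=2\Gamma^{-1}$ and $\operatorname{cov}(r,Q)=M\Gamma^{-1}$, so (A.7) applies.

In all other cases $c>0$, and (2.4) is used with probability tending to one. Let $W$ and $\Delta$ be the limits of $\sqrt n(\tilde\beta^{\rm last}-\beta)$ and $\sqrt n(\bar\beta_n-\beta)$. By (2.1), stationarity, Lemma 1 and the martingale central limit theorem, $(r,W,\Delta)$ is centered Gaussian. Since $E\chi_F(Z_0)^2=E[Z_0\chi_F(Z_0)]=\sigma^2e$,

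$$
\begin{gathered}
\operatorname{var}W=\lambda^{-1}\Gamma^{-1},\qquad\operatorname{var}\Delta=\operatorname{cov}(W,\Delta)=e\Gamma^{-1},\\
\operatorname{cov}(r,W)=\lambda^{-1}M\Gamma^{-1},\qquad\operatorname{cov}(r,\Delta)=eM\Gamma^{-1}.
\end{gathered}\tag{A.8}
$$

Now $Q=W-(W-\Delta)/c$ and $\lambda^{-1}-e=c^2/\lambda$. Therefore

$$
\operatorname{var}Q=\frac{2-2c}\lambda\,\Gamma^{-1}=v\Gamma^{-1},\qquad\operatorname{cov}(r,Q)=\frac{1-c}\lambda\,M\Gamma^{-1}.
$$

The expansion in Section A.3 and (A.7) give (2.2). ∎

### A.7 Proof of Theorem 4

Let $\mathbb T\subset\mathbb R$ be countable, dense and symmetric. For (ii), choose it inside $\{\varphi\varphi'\ne0\}$. Apply Lemma 2, with $\pi>0$, to the real and imaginary parts of $\sqrt{l_n}C_k(s,t)$ for $k\ge1$ and $s,t\in\mathbb T$. Condition on $\beta$. We may assume $E|Q|^2<\infty$, since otherwise the bound is trivial. The limit at the estimator is

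$$
G_k(s,t)-\nu(s,t)w_k,\qquad w_k=\sqrt\lambda\,m_k^\top Q .
$$

Let $a$ and $b$ be real trigonometric polynomials with frequencies in $\mathbb T$ and $\operatorname{var}a(Z_0)=\operatorname{var}b(Z_0)=1$. The empirical covariance of $a(\hat Z_j)$ and $b(\hat Z_{j+k})$ is a finite linear combination of values of $C_k$. Multiply it by $\sqrt{l_n}$, and call its limits $r_k$ at the true parameter and $R_k$ at the estimator. The $r_k$ are iid standard normal, and

$$
R_k=r_k-\kappa_0w_k,\qquad\kappa_0=E[Z_0a(Z_0)]\,E[\psi(Z_0)b(Z_0)].
$$

If $ER_k^2=1$ for all $k$ and $\kappa_0\neq0$, then Lemma 3 applies with $\kappa=\sqrt\lambda\,\kappa_0$.

(i) Under (3.1), $R_k$ is standard normal. By uniqueness of Fourier transforms, trigonometric polynomials with frequencies in $\mathbb T$ are dense in $L^2(F)$. Let $a(z)\to z/\sigma$ and $b\to\psi/\sqrt{\mathcal I}$ in $L^2(F)$. Then $e\kappa^2\to\lambda$, and Lemma 3 gives the bound.

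(ii) Here $\nu$ is real and nonzero on $\mathbb T^2$. Apply (3.2) to the measure with mass $1/2$ at each of $\pm(s,t)$, and compare the means of the limit laws. This gives $E|G_k(s,t)-\nu(s,t)w_k|^2=E|G_k(s,t)|^2$. After expanding and dividing by $\nu(s,t)$,

$$
\nu(s,t)\,Ew_k^2=2E[w_k\operatorname{Re}G_k(s,t)].\tag{A.9}
$$

The empirical covariance of $\sin(s\hat Z_j)$ and $\sin(t\hat Z_{j+k})$ is $\frac12\operatorname{Re}\{C_k(s,-t)-C_k(s,t)\}$. So, when $a$ and $b$ are sine polynomials, $r_k$ is a real linear combination of values of $\operatorname{Re}G_k$, and $\kappa_0$ is the same combination of values of $\nu$. By (A.9), $\kappa_0Ew_k^2=2E[w_kr_k]$. Hence

$$
ER_k^2=1-2\kappa_0E[w_kr_k]+\kappa_0^2Ew_k^2=1 .
$$

Since $F$ is symmetric, sine polynomials are dense among the odd functions in $L^2(F)$, and both $z$ and $\psi$ are odd. We conclude as in (i).

(iii) Let $r$ be the limit, at the true parameter, of finitely many real and imaginary parts of $\sqrt{l_n}C_k$. If $\lambda<1$, let $W$ be the limit of $\sqrt n(\bar\beta^{\rm last}-\beta)$. By Lemma 1 and Section A.3, (A.8) holds with $(e,\Gamma)$ replaced by $(1,J)$. The calculation after (A.8) gives

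$$
\operatorname{var}Q=\frac{2}{1+\sqrt{1-\lambda}}J^{-1}=v^\circ\Gamma^{-1},\qquad\operatorname{cov}(r,Q)=\tfrac12M\operatorname{var}Q .
$$

If $\lambda=1$, Lemma 1 gives $\operatorname{var}Q=2J^{-1}$ and $\operatorname{cov}(r,Q)=MJ^{-1}$ directly. In both cases (A.7) proves (3.1).

For (3.2), let $C_k^Z$ be the statistic computed from the true noise. The remainder

$$
\sqrt{l_n}(C_k-C_k^Z)(s,t)+\sqrt\lambda\,\nu(s,t)m_k^\top Q_n
$$

is $o_P(1)$ at each $(s,t)$. By (A.2), its modulus is at most $(|s|+|t|)V_n$, where $V_n=O_P(1)$ does not depend on $(s,t)$. Fubini's theorem and dominated convergence, applied on events where $V_n$ is bounded, show that the remainder is $o_P(1)$ in $L^2(\mu)$.

In the same space, $\sqrt{l_n}C_k^Z=(l_n-k)^{-1/2}\sum_jg_{s,t}(Z_j,Z_{j+k})+o_P(1)$. The summands are uncorrelated, so these sums have a fixed trace-class covariance operator and are tight. The martingale central limit theorem identifies their joint limit with $Q_n$.

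Thus $\sqrt{l_n}C_k$ converges in distribution in $L^2(\mu)$ to the Gaussian process $G_k-\nu w_k$. By (A.7), this process has the law of $G_k$. Continuity of the norm gives (3.2). ∎
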